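\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Iterating Two-dimensional Projections for Bilinear Terms is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxation of a product $z=xy$ can be strengthened by projecting the current relaxation onto the $x$-$y$-plane and convexifying the product over the projection. The new inequalities shrink the projections, so the step can be repeated. We determine which dual bounds this process can converge to. If each projection is replaced by its bounding box, as in optimization-based bound tightening, the limit is a computable algebraic number. With exact projections, the limits of rational instances with four products are precisely the left-computably enumerable reals, which include Chaitin's $\Omega$. With three products, it is undecidable whether any sequence of cuts derived from single terms proves infeasibility, and no computable function bounds the number of cuts required. The instances themselves have at most twelve variables and are solvable in polynomial time. For an unbounded number of products, we also prove undecidability when the exact projections are replaced by the eight-inequality approximations of M\"uller, Serrano, and Gleixner.
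\end{abstract}

\section{Introduction}

We study the root node relaxation of bilinear programs
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\quad & c(w)\\
\text{s.t.}\quad & w=(w_1,\dots,w_m)\in L,\\
& z_k=x_ky_k \qquad\text{for } k=1,\dots,m,
\end{aligned}
\end{equation}
where $w_k=(x_k,y_k,z_k)$ is the \emph{block} of the $k$-th term, $L\subset\R^{3m}$ is a rational polytope, and $c$ is a rational affine function. Every bounded quadratically constrained program takes this form after its products are linearized and shared variables are copied. We write $\Gamma:=\{(x,y,z)\mid z=xy\}$ and $\pi_k w:=(x_k,y_k)$, and for a compact set $P\subset\R^2$ we put
\[
H(P):=\conv\{(x,y,xy)\mid (x,y)\in P\}.
\]

Given a relaxation $K$ of~\eqref{eq:problem}, the constraint $w_k\in H(P)$ is valid whenever $P\supseteq\pi_kK$. Choosing the bounding box of $\pi_kK$ amounts to optimization-based bound tightening (OBBT) followed by the McCormick inequalities~\cite{McCormick}. M\"uller, Serrano, and Gleixner~\cite{MSG} proposed to use the two-dimensional shape of $\pi_kK$ instead. They approximate it by at most eight inequalities and report substantial gains in the solver SCIP.

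The new cuts change $K$ and hence its projections, so the method can be applied to its own output. In~\cite{MSG}, recomputing the projections had almost no effect on the dual bounds, and the method is therefore run only once. This leaves open how strong it is when carried to the end:
\begin{enumerate}
\item What do the relaxations and their dual bounds converge to?
\item Can the limit be computed directly, as is possible for bound propagation on linear constraints~\cite{BCLL}?
\item How many rounds are needed before one can be sure that further rounds will gain little?
\end{enumerate}

A small example shows what distinguishes projections from boxes. Let $P$ be a compact convex subset of the triangle $\{x,y\ge0\mid x+y\le2\}$. On this triangle $xy\le(x+y)/2$, with equality only at $(0,0)$ and $(1,1)$. Consequently,
\begin{equation}\label{eq:example}
(\tfrac12,\tfrac12,\tfrac12)\in H(P)\quad\Longleftrightarrow\quad (0,0)\in P\ \text{ and }\ (1,1)\in P.
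\end{equation}
Thus the envelope tests whether one particular boundary point is still present. A box is described by four numbers, whereas a planar convex set can record an arbitrary closed subset of a strictly convex arc. We show that linear constraints suffice to combine tests like~\eqref{eq:example} into arbitrary computations.

Our main contribution, Theorem~\ref{thm:main}, answers the three questions. With four terms, the possible limits of the dual bound are exactly the limits of computable nondecreasing sequences of rationals. With three terms, the limit of a projection can meet an arc in any effectively closed set, and it is undecidable whether the relaxation ever becomes empty. These statements do not depend on the order of the cuts, and they remain true if any other cuts derived from a single term are added. Second, Theorem~\ref{thm:ray} shows that repeating the eight-inequality procedure of~\cite{MSG} also has an undecidable outcome. In contrast, the limit is computable for OBBT and for polygons with prescribed facet directions (Theorem~\ref{thm:template}).

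Section~\ref{sec:background} reviews related work. Section~\ref{sec:runs} defines the iteration and treats prescribed directions. Sections~\ref{sec:exact} and~\ref{sec:ray} deal with exact and approximate projections, respectively, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\paragraph{Envelopes over planar domains}
Linderoth~\cite{Linderoth} described the envelopes of $xy$ over triangles, and Locatelli~\cite{Locatelli} gave the procedure for convex polygons that is used in~\cite{MSG}. More recently, Zhu, He, and Tawarmalani~\cite{ZHT} and G\"o\ss{} et al.~\cite{GKKK} have used axis-aligned regions and nonconvex polygons. Constraints that involve the product itself are exploited in~\cite{ABP,SantanaDey}. These works convexify a term over a given domain or over finer and finer approximations of it. Our subject is the feedback from the resulting cuts to the domains.

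\paragraph{Limits of bound tightening}
Belotti et al.~\cite{BCLL} compute the limit of feasibility-based bound tightening on linear constraints by one linear program. For integer variables, the corresponding problem is $\mathcal{NP}$-complete~\cite{BKNV}. The limits of iterated optimization-based domain reduction are studied by Caprara and Locatelli~\cite{CL} and by Caprara, Locatelli, and Monaci~\cite{CLM}. In all these cases the state of the iteration is a box.

\paragraph{Convergent cutting plane schemes}
Some stronger schemes converge to the convex hull of the feasible set. Examples are the successive convex relaxations of Kojima and Tun\c{c}el~\cite{KT} and the oracle-based cuts of Bienstock, Chen, and Mu\~noz~\cite{BCM}. For~\eqref{eq:problem}, their limit is therefore semialgebraic and computable. In integer programming, infeasibility in fixed dimension can be proved with a bounded number of Chv\'atal--Gomory cuts~\cite{CCT}. We are not aware of an earlier cutting plane procedure whose limit has been shown to be noncomputable on a decidable class of problems.

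\paragraph{Undecidability}
The closest results come from program analysis. Monniaux proved that the existence of a convex polyhedral inductive invariant is undecidable, first for programs with a polynomial guard~\cite{Monniaux1} and recently for linear programs~\cite{Monniaux2}. He also observed that the question becomes decidable if the number of facets is bounded. We borrow from~\cite{Monniaux1} the idea of placing states on a strictly convex curve, where taking convex hulls loses no information. In that setting the input is a program, with transitions that move a state to its successor. Problem~\eqref{eq:problem} has no transitions, and the main work below is to create them from envelopes over a fixed polytope.

Encoding a tape in the digits of a real number is classical~\cite{Moore,KCG}, as is the simulation of machines by piecewise linear recurrences~\cite{KCG,SS}. Computation by equations over sets of numbers has been studied by Je\.z and Okhotin~\cite{JO}. We use the following standard facts. The halting problem is undecidable for Turing machines and for two-counter machines started with empty counters~\cite{Minsky}. The first-order theory of the reals admits effective quantifier elimination, and its sentences in a fixed number of variables are decidable in polynomial time~\cite{Renegar}. In particular, \eqref{eq:problem} is solvable in polynomial time for fixed~$m$.

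\section{Iterated projected relaxations}\label{sec:runs}

\subsection{Runs and their limits}

\begin{definition}
Let $K\subset\R^{3m}$ be compact and convex. A linear inequality in a single block $w_k$ is an \emph{envelope cut} for $K$ if it is valid for $H(\pi_kK)$. It is a \emph{term cut} for $K$ if it is valid for $\{w_k\mid w\in K\}\cap\Gamma$. We call $K$ \emph{stable} if it satisfies all its envelope cuts, i.e., if $w_k\in H(\pi_kK)$ for all $w\in K$ and all~$k$.
\end{definition}

Every envelope cut is a term cut. Term cuts include all bounds and inequalities on a block that follow from $K$ and the equation of that block. In particular, they include the forward and level set propagation of~\cite{MSG} and the inequalities of~\cite{ABP}.

\begin{definition}
A \emph{run} is a sequence $L=K_0\supseteq K_1\supseteq\cdots$ in which $K_{t+1}$ arises from $K_t$ by imposing some family of term cuts for $K_t$. Its \emph{limit} is $K_\infty:=\bigcap_tK_t$. The run is \emph{exhaustive} if $K_\infty$ is stable. The \emph{full run} imposes all envelope cuts in each round.
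\end{definition}

By compactness, $K_\infty$ is empty if and only if some $K_t$ is empty. In this case we say that the run \emph{refutes} the instance. Otherwise, the dual bounds $\min_{K_t}c$ converge to the \emph{limit bound} $\min_{K_\infty}c$.

Projection commutes with decreasing intersections of compact sets. By Carath\'eodory's theorem and a subsequence argument, so does $H$:
\begin{equation}\label{eq:continuity}
H\Big(\bigcap_tP_t\Big)=\bigcap_tH(P_t)\qquad\text{for compact sets } P_0\supseteq P_1\supseteq\cdots.
\end{equation}

\begin{lemma}\label{lem:exist}
The full run is exhaustive. There is also an exhaustive run that adds at most one rational envelope cut per round.
\end{lemma}

\begin{proof}
The first statement follows from~\eqref{eq:continuity}. For the second, list all rational inequalities in single blocks so that each occurs infinitely often. In round $t$, add the $t$-th inequality if it is an envelope cut for $K_t$. Suppose that $w\in K_\infty$ and $w_k\notin H(\pi_kK_\infty)$. Some rational inequality is violated by $w_k$ and holds strictly on $H(\pi_kK_\infty)$. By~\eqref{eq:continuity} and compactness, it holds on $H(\pi_kK_t)$ for all large $t$. Hence it has been added, a contradiction.
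\end{proof}

The next two lemmas bound the limit from outside and from inside.

\begin{lemma}\label{lem:extreme}
If $K$ is stable, $w\in K$, and $\pi_kw$ is an extreme point of $\pi_kK$, then $w_k\in\Gamma$.
\end{lemma}

\begin{proof}
The block $w_k$ is a convex combination of points of $\Gamma$ above $\pi_kK$. By extremality, all of them lie above $\pi_kw$, so they coincide.
\end{proof}

Call $W\subseteq L$ \emph{self-supporting} if $w_k\in\conv\big(\{w'_k\mid w'\in W\}\cap\Gamma\big)$ for all $w\in W$ and all $k$.

\begin{lemma}\label{lem:support}
A self-supporting set is contained in the limit of every run.
\end{lemma}

\begin{proof}
If $W\subseteq K_t$, then a term cut for $K_t$ in block $k$ holds on $\{w'_k\mid w'\in W\}\cap\Gamma$ and hence on $W$. Thus $W\subseteq K_{t+1}$.
\end{proof}

\begin{remark}\label{rem:one}
For $m=1$, Lemma~\ref{lem:extreme} shows that a nonempty stable subset of $L$ contains a feasible point. Hence every exhaustive run refutes every infeasible instance with one term.
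\end{remark}

We will need the general form of~\eqref{eq:example}, which is a tangent inequality of the known envelope over a triangle~\cite{Linderoth}.

\begin{lemma}\label{lem:triangle}
Let $x_0,y_0>0$, $0<\theta<1$, and $P=\{x,y\ge0\mid \theta x/x_0+(1-\theta)y/y_0\le1\}$. The linear form
\begin{equation}\label{eq:tangent}
(1-\theta)\frac{x}{x_0}+\theta\frac{y}{y_0}-\frac{z}{x_0y_0}
\end{equation}
is nonnegative on the part of $\Gamma$ above $P$. It vanishes there only at $0$ and at $(x_0,y_0,x_0y_0)$.
\end{lemma}

\begin{proof}
With $X=x/x_0$ and $Y=y/y_0$, the value of~\eqref{eq:tangent} on $\Gamma$ equals
\[
\big(1-\theta X-(1-\theta)Y\big)\big((1-\theta)X+\theta Y\big)+\theta(1-\theta)(X-Y)^2 .
\]
Both summands are nonnegative on $P$, and both vanish exactly if $X=Y\in\{0,1\}$.
\end{proof}

\subsection{Prescribed directions}

Let $\mathcal A\subset\Q^2$ be a finite set that contains the unit vectors and their negatives. For a vector $b=(b_{k,a})$ indexed by $k\le m$ and $a\in\mathcal A$, define
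\[
P_k(b):=\{p\in\R^2\mid a^\T p\le b_{k,a}\text{ for } a\in\mathcal A\},\qquad
K(b):=\{w\in L\mid w_k\in H(P_k(b))\text{ for all }k\}.
\]
The \emph{template run} is given by $K_{t+1}=K(b^t)$ with $b^t_{k,a}=\max_{w\in K_t}a^\T\pi_kw$, as long as $K_t\neq\emptyset$. For the smallest choice of $\mathcal A$ this is iterated OBBT with McCormick inequalities. The following result is an instance of the fixed point arguments in~\cite{BCLL,Monniaux1}, and we include it for comparison.

\begin{theorem}\label{thm:template}
The limit of the template run is a semialgebraic set whose description can be computed from $L$ and $\mathcal A$. In particular, its emptiness is decidable, and the limit bound is an algebraic number that can be computed exactly.
\end{theorem}

\begin{proof}
Let $B$ be the set of all $b$ such that for every $(k,a)$ some $w\in K(b)$ satisfies $a^\T\pi_kw\ge b_{k,a}$. For $b\in B$, the inclusion $K(b)\subseteq K_t$ implies $b\le b^t$ and thus $K(b)\subseteq K_{t+1}$. Therefore $K(b)\subseteq K_\infty$. Conversely, if $K_\infty\ne\emptyset$, then $b^t$ decreases to the vector $b^\infty$ of the corresponding maxima over $K_\infty$. By~\eqref{eq:continuity} we have $K_\infty=K(b^\infty)$, so $b^\infty\in B$. In either case $K_\infty=\bigcup_{b\in B}K(b)$. By Carath\'eodory's theorem, this is a first-order description with rational coefficients.
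\end{proof}

\section{Limits of exact projections}\label{sec:exact}

A set $Z\subseteq[0,1]$ is \emph{effectively closed} if it is obtained from $[0,1]$ by removing the rational open intervals listed by some algorithm. A real number is \emph{left-computably enumerable} (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. Chaitin's halting probability $\Omega$ is left-c.e.\ but not computable~\cite{DH}.

We first express effectively closed sets by simple set equations. We then store the unknowns of these equations on arcs and enforce the equations by a polytope.

\subsection{Set equations}

An \emph{affine system} has unknown sets $S_1,\dots,S_n\subseteq\R_+=[0,\infty)$ and, for each $i$, one rule
\begin{equation}\label{eq:rule}
S_i=\R_+\cap\big(\varphi^{-1}(S_j)\cap\psi^{-1}(S_l)\big)
\qquad\text{or}\qquad
S_i=\R_+\cap\big(\varphi^{-1}(S_j)\cup\psi^{-1}(S_l)\big).
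\end{equation}
The indices $j,l$ and the nonconstant rational affine maps $\varphi,\psi:\R\to\R$ depend on $i$. A \emph{subsolution} is a family of sets that satisfies all rules with ``$\subseteq$'' in place of ``$=$''. The right-hand sides are monotone, so the union of all subsolutions is the greatest solution.

\begin{lemma}\label{lem:system}
From an algorithm that defines an effectively closed set $Z$, one can construct an affine system whose greatest solution has $S_1=Z$.
\end{lemma}

\begin{proof}
We write $S(r)$ for $r\in S$ and state rules as equivalences for $r\ge0$. Their right-hand sides may be arbitrary and/or-combinations of conditions $S(\varphi(r))$, since naming each subexpression by a new unknown gives the form~\eqref{eq:rule}. The rule $T(r)\Leftrightarrow T(r)$ yields $T=\R_+$. This provides the condition $r\le1$ as $T(1-r)$ and the condition ``false'' as $T(-1-r)$. The rule
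\[
C(r)\ \Leftrightarrow\ (r\le1)\vee C(r-10)
\]
yields $C=[0,1]\cup[10,11]\cup[20,21]\cup\cdots$.

We use a Turing machine with tape symbols $0,2,4,6,8$, where $0$ is the blank. The tape is infinite to the left and has a last cell on the right. Initially it is blank and the head is on the last cell. There are three kinds of states.
\begin{itemize}
\item In a \emph{working} state $q$, the machine replaces the scanned symbol $d$ by a symbol $d'$, moves by one cell, and enters a state $q_d$. It never moves beyond the last cell.
\item A \emph{reading} state $q$ occurs only when the head is on the last cell and this cell is blank. The machine consumes the next digit $e\in\{0,\dots,9\}$ of an infinite input, appends a blank cell, moves onto it, and enters a state $q_e$.
\item In the \emph{halting} state it stops.
\end{itemize}
Such a machine can execute any algorithm with a one-way input. It keeps a marker on the last cell, erases it before reading, and restores it afterwards.

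We program the machine as follows. After reading $s$ digits, it performs $s$ steps of the algorithm defining $Z$. It halts if the closed interval of length $10^{-s}$ determined by these digits lies in one of the open intervals listed so far. On any decimal expansion $0.e_1e_2\ldots$ of a number in $[0,1]$, the machine runs forever if and only if that number is in $Z$.

To encode a configuration, number the cells increasingly to the left, giving the scanned cell index $0$ and the last cell index $-h$. Let $d_j$ be the symbol in cell $j$, and let $\vartheta\in[0,1]$ be the value of the unread input. The \emph{code} of the configuration is
\[
r=\sum_{j\ge-h}d_j10^{j}+\vartheta\,10^{-h}.
\]
We introduce an unknown $S_q$ for each state, with the rules
\begin{align*}
S_q(r)&\ \Leftrightarrow\ \bigvee_{d}\Big[C(r-d)\wedge S_{q_d}\big(10^{\pm1}(r-d+d')\big)\Big] &&\text{if $q$ is working},\\
S_q(r)&\ \Leftrightarrow\ \bigvee_{e}\Big[C\big(r-\tfrac{e}{10}\big)\wedge C\big(r+\tfrac{9-e}{10}\big)\wedge S_{q_e}(10r-e)\Big] &&\text{if $q$ is reading},\\
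S_q(r)&\ \Leftrightarrow\ \text{false} &&\text{if $q$ is halting}.
\end{align*}
The exponent is $+1$ for a move to the right and $-1$ for a move to the left.

A code satisfies $r-d_0\in C$. Since all symbols are even, $C(r-d)$ holds for no other symbol $d$. In a reading state, $r-\vartheta$ is a nonnegative multiple of $10$, and the two conditions on $C$ say that $e/10\le\vartheta\le(e+1)/10$. They therefore select exactly the digits that begin an expansion of $\vartheta$. In both cases the new argument is the code of the next configuration.

It follows that a code in $S_q$ always has a successor whose code is in the set of the next state, so it starts an infinite computation. Conversely, adding the codes of an infinite computation to the greatest solution gives a subsolution, so these codes already belong to it. The initial configuration with input value $\vartheta$ has code $\vartheta$. With $q_{\mathrm{init}}$ the initial state, the rule $S_1(r)\Leftrightarrow(r\le1)\wedge S_{q_{\mathrm{init}}}(r)$ thus gives $S_1=Z$.
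\end{proof}

\subsection{Storing sets on hyperbolas}

Fix an affine system with greatest solution $S_1,\dots,S_n$. Each unknown will be stored on its own short arc in $\Gamma$. Choose distinct rationals $a_1,\dots,a_n\in[1,11/10]$. Let $\ell_i$ be the affine function on $\R^3$ whose restriction to $\Gamma$ is
\[
\ell_i(x,y,xy)=(2+a_i-x)(2+a_i^{-1}-y)-4 ,
\]
and let $g_i\in\Gamma$ be the point above $(2-a_i,\,2-a_i^{-1})$. Then
\begin{equation}\label{eq:centers}
g_i\in(\tfrac45,\tfrac65)^3,\qquad \ell_i(0)>0,\qquad \ell_i(g_j)=\frac{(a_i-a_j)^2}{a_ia_j}.
\end{equation}
For a rational $\varepsilon>0$, let $\gamma_i(r)\in\Gamma$ be the point with
\[
x=2+a_i-2a_i\tau,\qquad y=2+a_i^{-1}-\frac{2}{a_i\tau},\qquad\text{where }\ \tau=\frac{1+(1+\varepsilon)r}{1+r}.
\]
This parametrizes an arc of the hyperbola $\Gamma\cap\{\ell_i=0\}$ injectively, for $r$ in a neighborhood of $\R_+$. Put
\[
\nu(r):=(1,r,r^2)^\T,\qquad \omega:=(1,\,2+\varepsilon,\,1+\varepsilon)^\T,
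\]
so that $\omega^\T\nu(r)=(1+r)(1+(1+\varepsilon)r)$. Multiplying $x$ or $y$ by this quantity gives a polynomial of degree at most two in $r$. The same holds for $z$, because $\ell_i=0$ expresses $z$ affinely in $x$ and $y$. Hence there is a rational $3\times3$ matrix $G_i$ with
\[
\gamma_i(r)=\frac{G_i\nu(r)}{\omega^\T\nu(r)} .
\]
The arc affinely spans the plane $\{\ell_i=0\}$, which misses the origin, so $G_i$ is invertible. The triangle
\[
\Delta_i:=\{G_iv\mid v\ge0,\ \omega^\T v=1\}
\]
lies in this plane and contains $\gamma_i(\R_+)$.

As $\varepsilon\to0$, the matrix $G_i$ tends to $g_i\,(1,2,1)$, and $\Delta_i$ shrinks to $g_i$. By~\eqref{eq:centers}, we can halve $\varepsilon$ until $\Delta_i\subset(\frac45,\frac65)^3$ for all $i$ and $\ell_i>0$ on $\Delta_j$ for all $j\ne i$. We fix this $\varepsilon$ and set
\[
\Delta:=\conv\big(\{0\}\cup\Delta_1\cup\dots\cup\Delta_n\big).
\]
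Every $\ell_i$ is nonnegative on $\Delta$ and positive on $\frac1{10}\Delta$. A nonzero point of $\Delta$ has the form $\lambda p$ with $\lambda>0$ and $p\in(\frac45,\frac65)^3$. If it lies on $\Gamma$, then $\lambda p_1=p_3/p_2$. Thus
\begin{equation}\label{eq:gap}
x>\tfrac23\qquad\text{for all nonzero }(x,y,z)\in\Delta\cap\Gamma .
\end{equation}

For $r\in\R$ and $v=(v_0,v_1,v_2)^\T$, define the linear forms
\[
D_r(v):=r^2v_0-2rv_1+v_2,\qquad h_{i,r}:=D_r\circ G_i^{-1}.
\]
Note that $D_r(\nu(s))=(s-r)^2$. The next lemma shows that $h_{i,r}$ tests for the presence of $\gamma_i(r)$.

\begin{lemma}\label{lem:read}
Let $K$ be stable, and let $k$ be such that $w_k\in\Delta$ for all $w\in K$. Let $r\ge0$ and $\gamma_i(r)=(x_0,y_0,z_0)$. Then $h_{i,r}(w_k)\ge0$ for all $w\in K$, and the following are equivalent:
\begin{enumerate}
\item[(i)] some $w\in K$ satisfies $w_k\ne0$ and $h_{i,r}(w_k)=0$;
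\item[(ii)] $(x_0,y_0)\in\pi_kK$;
\item[(iii)] some $w\in K$ satisfies $w_k=\gamma_i(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set
\[
E:=\{(x,y)\in[0,2]^2\mid(2+a_i-x)(2+a_i^{-1}-y)\ge4\}
\]
is convex. By Lemma~\ref{lem:extreme}, each extreme point of $\pi_kK$ lies below a point of $\Delta\cap\Gamma$. Since $\ell_i\ge0$ on $\Delta$, it belongs to $E$. Therefore $\pi_kK\subseteq E$.

The point $(x_0,y_0)$ lies on the strictly convex part of the boundary of $E$. It is thus extreme in $E$, and the outer normal at this point has positive entries. So $E$ is contained in a triangle as in Lemma~\ref{lem:triangle}. Let $\tilde h$ be the corresponding form~\eqref{eq:tangent}. The polynomial $s\mapsto\tilde h(G_i\nu(s))$ has degree at most two. By Lemma~\ref{lem:triangle}, it vanishes at $s=r$ and is positive at all other $s$ near $r$. Hence it equals $\kappa(s-r)^2$ for some $\kappa>0$. As the vectors $\nu(s)$ span $\R^3$, we obtain $\tilde h=\kappa h_{i,r}$.

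By stability, every block $w_k$ is a convex combination of points of $\Gamma$ above $\pi_kK$. This gives $h_{i,r}(w_k)\ge0$. In case of equality, only $0$ and $\gamma_i(r)$ can occur in the combination, so (i) implies (ii). If (ii) holds, then $(x_0,y_0)$ is extreme in $\pi_kK$, and Lemma~\ref{lem:extreme} gives (iii). Finally, (iii) implies (i) because $h_{i,r}(\gamma_i(r))=0$.
\end{proof}

\subsection{Enforcing the rules by a polytope}

For an affine map $\varphi$ with slope $\alpha\neq0$, let $M_\varphi$ be the invertible matrix with $M_\varphi\nu(s)=\nu(\varphi(s))$ for all $s$. Evaluating both sides at the vectors $\nu(s)$ shows that
\begin{equation}\label{eq:transport}
D_{\varphi(r)}(M_\varphi v)=\alpha^2D_r(v)\qquad\text{for all } v\in\R^3 .
\end{equation}

We use three blocks. The first applies the rules, and the other two hold copies of the unknowns. For the $i$-th rule~\eqref{eq:rule}, let $R^1_i\subset\R^9$ be the polytope of all points
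\[
\big(G_iv,\ \delta G_jM_\varphi v',\ \delta G_lM_\psi v''\big)
\]
whose parameters satisfy
\[
v,\ v',\ v'',\ M_\varphi v',\ M_\psi v''\ge0,\qquad \omega^\T v=1,\qquad
\begin{cases}v'=v''=v&\text{for an intersection rule},\\ v'+v''=v&\text{for a union rule}.\end{cases}
\]
Further, let
\[
R_i^2:=\{(\delta p,p,0)\mid p\in\Delta_i\},\qquad R_i^3:=\{(\delta p,0,p)\mid p\in\Delta_i\}.
\]
Each $G_j$ maps nonzero nonnegative vectors to positive multiples of points of $\Delta_j$. We can therefore fix a rational $\delta$ with $0<\delta\le1/(10\,\omega^\T\one)$ such that the second and third blocks of every $R^1_i$ lie in $\frac1{10}\Delta$. Here $\one$ is the all-ones vector. Put
\[
\Lambda:=\conv\bigcup_{i,k}R^k_i,\qquad \Lambda^+:=\conv\Big(\Lambda\cup\big(\tfrac1{10}\Delta\big)^3\Big)\subseteq\Delta^3 .
\]

\begin{lemma}\label{lem:sound}
Let $K\subset\R^{3m}$, $m\ge3$, be stable with $(w_1,w_2,w_3)\in\Lambda^+$ for all $w\in K$. For $k\le3$, let $A_i^k$ be the set of all $r\ge0$ for which the equivalent conditions of Lemma~\ref{lem:read} hold. Then $A^k_i\subseteq S_i$.
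\end{lemma}

\begin{proof}
Let $r\in A^k_i$, and choose $w\in K$ with $w_k=\gamma_i(r)$. The function $\ell_i$, applied to block $k$, vanishes on $R^k_i$ and is positive on all other polytopes that generate $\Lambda^+$. Hence $(w_1,w_2,w_3)\in R^k_i$.

For $k\in\{2,3\}$ this gives $w_1=\delta\gamma_i(r)$, so $A_i^k\subseteq A_i^1$.

Let $k=1$, and let $v,v',v''$ be parameters of $(w_1,w_2,w_3)$. Then $v$ is a positive multiple of $\nu(r)$, so $D_r(v)=0$. We claim that
\begin{equation}\label{eq:lookup}
D_r(v')\ge0,\qquad\text{and}\qquad D_r(v')=0,\ v'\ne0\ \Longrightarrow\ \varphi(r)\in A^2_j .
\end{equation}
If $\varphi(r)\ge0$, then $h_{j,\varphi(r)}(w_2)=\delta\alpha^2D_r(v')$ by~\eqref{eq:transport}, and the claim follows from Lemma~\ref{lem:read}. If $\varphi(r)<0$, then all coefficients of $D_{\varphi(r)}$ are positive. As $M_\varphi v'\ge0$, equation~\eqref{eq:transport} gives $D_r(v')>0$ unless $v'=0$. This proves~\eqref{eq:lookup}. The same statement holds for $v''$, $\psi$, and $A^3_l$.

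For an intersection rule we have $v'=v''=v$, so $\varphi(r)\in A_j^2$ and $\psi(r)\in A_l^3$. For a union rule, the nonnegative numbers $D_r(v')$ and $D_r(v'')$ sum to zero, and one of $v',v''$ is nonzero. So $\varphi(r)\in A_j^2$ or $\psi(r)\in A_l^3$. Since $A_j^2\subseteq A_j^1$ and $A_l^3\subseteq A_l^1$, the family $(A^1_i)_i$ is a subsolution. It is therefore contained in the greatest solution.
\end{proof}

For the converse, call a point of $\R^3$ \emph{admissible} if it is zero or has the form $\lambda\gamma_i(r)$ with $0<\lambda\le1$ and $r\in S_i$.

\begin{lemma}\label{lem:complete}
There is a set $W_0\subseteq\Lambda$ all of whose blocks are admissible and in which every $\gamma_i(r)$ with $r\in S_i$ occurs in each of the three positions. If some $S_i$ is nonempty, then $0$ occurs in positions two and three.
\end{lemma}

\begin{proof}
For each $i$ and $r\in S_i$, take the points of $R^2_i$ and $R^3_i$ with $p=\gamma_i(r)$. In addition, take one point of $R^1_i$ with $v=\nu(r)/\omega^\T\nu(r)$. For an intersection rule, its other parameters are $v'=v''=v$. For a union rule, use $(v',v'')=(v,0)$ if $\varphi(r)\in S_j$, and $(v',v'')=(0,v)$ otherwise. Each of the vectors $M_\varphi v'$ and $M_\psi v''$ is then zero or a positive multiple of $\nu(s)$ with $s\in S_j$ or $s\in S_l$, respectively. So the parameters are feasible and the blocks are admissible.
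\end{proof}

\subsection{Possible limits}

\begin{theorem}\label{thm:main}
The following statements hold for rational instances of~\eqref{eq:problem}.
\begin{enumerate}
\item[(a)] From a Turing machine one can construct an infeasible instance with three terms with the following property. If the machine halts, then every exhaustive run refutes the instance. If it does not halt, then no run refutes it.
\item[(b)] For every effectively closed set $Z$, there are an instance with three terms and a rationally parametrized arc $\bar\gamma:\R_+\to\R^2$ of a hyperbola such that every exhaustive run satisfies
\[
\{r\ge0\mid\bar\gamma(r)\in\pi_1K_\infty\}=Z.
\]
\item[(c)] For every left-c.e.\ real $\beta$, there is a feasible instance with four terms for which every exhaustive run has limit bound $\beta$. Conversely, for any instance that it does not refute, the full run has a left-c.e.\ limit bound.
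\end{enumerate}
\end{theorem}

\begin{proof}
In each part we apply the preceding construction to a system with $S_1=Z$ from Lemma~\ref{lem:system}.

\medskip\noindent\emph{Part (a).}
Let $Z$ be defined by the algorithm that simulates the given machine and lists the interval $(-1,2)$ if it halts. Then $0\in S_1$ if and only if the machine does not halt. Put
\[
w^\circ:=(0,\ \delta\gamma_1(0),\ 0),\qquad L:=\conv(\Lambda\cup\{w^\circ\}).
\]
All steps in the construction of $L$ are effective. If $0\in S_1$, then $W_0\cup\{w^\circ\}$ is self-supporting by Lemma~\ref{lem:complete}, since $w^\circ$ supplies the origin in position one. By Lemma~\ref{lem:support}, no run refutes the instance.

Next we show that every nonempty stable set $K\subseteq L$ contains $w^\circ$. Inspecting the polytopes $R^k_i$ and the point $w^\circ$ gives three facts.
\begin{itemize}
\item The only point of $L$ with $w_1=0$ is $w^\circ$, because $x_1>0$ on $\Lambda$.
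\item We have $x_2+x_3>0$ on $L$. On $R^1_i$ this holds because $v'$ and $v''$ are not both zero.
\item We have $x_1+x_k\le\frac65+\frac{6}{50}<\frac43$ on $L$ for $k\in\{2,3\}$.
\end{itemize}
Suppose that $w^\circ\notin K$. By Lemma~\ref{lem:extreme} and~\eqref{eq:gap}, all extreme points of $\pi_1K$ have $x_1>\frac23$, so $x_1>\frac23$ on $K$. Hence $x_2,x_3<\frac23$ on $K$. Applying Lemma~\ref{lem:extreme} and~\eqref{eq:gap} again, the origin is the only extreme point of $\pi_2K$ and of $\pi_3K$. This contradicts $x_2+x_3>0$.

A feasible point forms a stable singleton, and $w^\circ$ is not feasible by~\eqref{eq:gap}. So the instance is infeasible. Moreover, if an exhaustive run has $K_\infty\ne\emptyset$, then $w^\circ\in K_\infty$. This gives $0\in A^2_1\subseteq S_1$ by Lemma~\ref{lem:sound}, so the machine does not halt.

\medskip\noindent\emph{Part (b).}
Take the polytope $L':=\conv(\Lambda\cup\{0\})$, and let $\bar\gamma$ consist of the first two coordinates of $\gamma_1$. The set $W_0\cup\{0\}$ is self-supporting, which gives ``$\supseteq$''. Lemma~\ref{lem:sound} gives ``$\subseteq$''.

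\medskip\noindent\emph{Part (c).}
After shifting the objective by an integer, we may assume that $\beta\in[0,1]$. Then $Z=[\beta,1]$ is effectively closed. We add a fourth term that transfers $\min Z$ to the objective.

Choose $M>0$ with $h_{1,r}\le M$ on $\Delta$ for all $r\in[0,1]$, and a rational $\eta\in(0,\frac12]$ with $4\eta^2M<\delta$. For $r,q\in[0,1]$ define
\[
\rho(r,q):=\Big(\delta G_1(1,r,q)^\T,\ 0,\ 0,\ \big(1-\eta r,\ 1-\eta r,\ 1-2\eta r+\eta^2q\big)\Big)\in\R^{12}.
\]
The map $\rho$ is affine, and its first block is a nonzero point of $\frac1{10}\Delta$. The instance is
\[
L:=\conv\Big((L'\times\{0\})\cup\rho\big([0,1]^2\big)\Big),\qquad c(w):=\frac{1-x_4}{\eta}.
\]
The origin is feasible. The fourth block of $\rho(\beta,\beta^2)$ lies on $\Gamma$, and its first block is admissible. Together with $(W_0\cup\{0\})\times\{0\}$, this point therefore forms a self-supporting set. So the limit bound is at most $\beta$.

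Now let $w$ maximize $x_4$ over the limit of an exhaustive run. Then $x_4\ge1-\eta\beta\ge\frac12$. As $\pi_4K_\infty$ lies on the diagonal, $\pi_4w$ is one of its extreme points, and Lemma~\ref{lem:extreme} gives $z_4=x_4^2$. Write
\[
w=\mu\,(w',0)+(1-\mu)\rho(r,q)\qquad\text{with } w'\in L',\ 0\le\mu<1,
\]
and put $s:=1-\eta r\ge\frac12$. Then $x_4=(1-\mu)s$ and $z_4=(1-\mu)\big(s^2+\eta^2(q-r^2)\big)$. The equation $z_4=x_4^2$ thus reads
\[
\eta^2(q-r^2)=-\mu s^2 .
\]
Using Lemma~\ref{lem:read} and $D_r(1,r,q)=q-r^2$, we obtain
\[
0\le h_{1,r}(w_1)=\mu\,h_{1,r}(w'_1)+(1-\mu)\,\delta\,(q-r^2)
\le\mu\Big(M-\frac{\delta x_4s}{\eta^2}\Big)\le\mu\Big(M-\frac{\delta}{4\eta^2}\Big).
\]
The last factor is negative. Hence $\mu=0$ and $h_{1,r}(w_1)=0$, while $w_1\ne0$. Lemma~\ref{lem:sound} gives $r\in Z$, so $c(w)=r\ge\beta$.

For the converse, quantifier elimination computes a semialgebraic description of each $K_t$ in the full run. The dual bounds therefore form a computable nondecreasing sequence of algebraic numbers, and the limit of such a sequence is left-c.e.
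\end{proof}

Taking the Cantor set in part~(b) shows that $K_\infty$ need not be semialgebraic. Parts~(a) and~(c) have the following algorithmic consequences.

\begin{corollary}
For instances with three terms, it is undecidable whether a finite sequence of term cuts proves infeasibility. No computable function of the encoding length bounds the length of a shortest such sequence when one exists. Moreover, there is a single instance with four terms for which no algorithm, given $N$, finds a round of the full run whose dual bound is within $1/N$ of the limit bound.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:exist}, an instance from Theorem~\ref{thm:main}(a) is refuted by finitely many rational envelope cuts if the machine halts. Otherwise no term cuts refute it. This proves the first statement. For given $N$, the existence of a refutation by at most $N$ term cuts with real coefficients is a first-order sentence over the reals. A computable bound on $N$ would therefore decide the halting problem. For the last statement, take $\beta=\Omega$ in Theorem~\ref{thm:main}(c). Such an algorithm would compute $\Omega$ to any precision.
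\end{proof}

\section{Iterating the polyhedral projections}\label{sec:ray}

Algorithm~1 of~\cite{MSG} approximates each projection by shooting four rays. Repeating it need not give an exhaustive run, so Theorem~\ref{thm:main} does not settle its behavior. We consider the following \emph{ray loop}, in exact arithmetic. It starts with $K_0=L$ and performs these steps as long as $K_t\ne\emptyset$.
\begin{enumerate}
\item Choose a minimizer $w^*$ of $c$ over $K_t$.
\item For each $k$, compute the bounding box of $\pi_kK_t$. Its center lies in $\pi_kK_t$ by~\cite[Lemma~1]{MSG}. For each corner outside $\pi_kK_t$, follow the segment from the center to the corner. Choose an inequality that is valid for $\pi_kK_t$, is tight where the segment leaves $\pi_kK_t$, and cuts off the corner. Let $P_k$ be the intersection of the box with these inequalities.
\item Obtain $K_{t+1}$ by adding the McCormick inequalities of all boxes and finitely many further inequalities, each valid for some $H(P_k)$. If $w^*_k\notin H(P_k)$ for some $k$, they must cut off $w^*$.
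\end{enumerate}

Unlike in Theorem~\ref{thm:template}, the facet directions now depend on the current bounds. We exploit this by letting a ray compare two bounds that evolve under a monotone recurrence. Throughout this section, $\eta:=1/20$.

\begin{lemma}\label{lem:recurrence}
From a two-counter machine one can construct a rational vector $u^0\in(0,\eta]^n$ and functions $F_1,\dots,F_n,F_{\mathrm x},F_{\mathrm y}$ on $\R^n_+$ with the following properties.
\begin{enumerate}
\item[(i)] Each function is the minimum of at most two linear forms whose coefficients are nonnegative rationals with sum at most $\frac12$. For $k\le n$, the function $F_k$ does not depend on its $k$-th argument.
\item[(ii)] The sequence defined by $u^{t+1}_k:=F_k(u^t)$ for $k\le n$ is nonincreasing.
\item[(iii)] If the machine has halted by time $t$, then $F_{\mathrm x}(u^t)>F_{\mathrm y}(u^t)$. Otherwise $F_{\mathrm x}(u^t)<F_{\mathrm y}(u^t)$.
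\end{enumerate}
\end{lemma}

\begin{proof}
Let the halting state loop forever. Describe the configuration at time $t$ by a vector $\tau^t$ that consists of the $0/1$ indicators $e_i$ of the states, the counters $n_1,n_2$, and all numbers $\max(0,e_i-n_j)$. The latter indicate that the machine is in state $i$ and counter $j$ is empty. The next indicators and counters are nonnegative and depend linearly on $\tau^t$. Hence $\tau^{t+1}=\max(0,N\tau^t)$ for an integer matrix $N$. There is also a vector $f$ such that $f^\T\tau^t$ equals $1$ in the halting state and $-1$ in all other states.

Split $N=N_+-N_-$ and $f=f_+-f_-$ into nonnegative parts. Start from $a^0=\tau^0+\one$ and $b^0=\one$, and let
\[
a^{t+1}=N_+a^t+N_-b^t,\qquad b^{t+1}=\min\big(N_+a^t+N_-b^t,\ N_-a^t+N_+b^t\big).
\]
By induction, $a^t-b^t=\tau^t$. Let $F_1,\dots,F_n$ update two copies of $(a,b)$, each from the other copy. Let $F_{\mathrm x}=f_+^\T a+f_-^\T b$ and $F_{\mathrm y}=f_-^\T a+f_+^\T b$, evaluated on the first copy. Multiply all these functions by a common positive rational that is small enough for~(i), and put $u^0:=\frac\eta2(a^0,b^0,a^0,b^0)$.

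By homogeneity, $u^t$ is a positive multiple of $(a^t,b^t,a^t,b^t)$, which gives~(iii). Since $\tau^0$ is a $0/1$ vector, the entries of $u^0$ lie in $[\eta/2,\eta]$. So $u^1\le u^0$ by~(i), and (ii) follows by monotonicity.
\end{proof}

\begin{theorem}\label{thm:ray}
From a two-counter machine one can construct an instance of~\eqref{eq:problem} with the following property. If the machine halts, then every execution of the ray loop reaches an empty relaxation. Otherwise, no execution ever improves the initial dual bound.
\end{theorem}

\begin{proof}
The instance has $n$ \emph{register} blocks $w_1,\dots,w_n$, a \emph{comparator} block $w_C$, and a \emph{switch} block $w_S$. The polytope $L$ is the convex hull of four points and $n+2$ polytopes. The four points have all register blocks equal to zero, and their other blocks are as follows:
\[
\begin{array}{c|cccc}
 & o & d & p^0 & p^1\\\hline
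w_C & 0 & (\frac34,\frac34,\frac9{16}) & (\frac12,\frac14,\frac14) & (\frac12,\frac14,\frac14)\\[2pt]
w_S & \frac12\one & \frac12\one & 0 & \one
\end{array}
\]
For $k\in\{1,\dots,n,\mathrm x,\mathrm y\}$, the polytope $Q_k$ has parameters $0\le s\le u^0$, $0\le\sigma\le F_k(s)$, and $1\le\zeta\le2$. Its points have $w_S=\frac12\one$ and $w_j=\frac12(1,1,1+s_j)$ for all registers $j\ne k$. The remaining blocks are
\begin{align*}
w_k&=(1+\sigma,1+\sigma,\zeta),\quad w_C=0 &&\text{for } k\le n,\\
w_C&=(1+\sigma,0,0) &&\text{for } k=\mathrm x,\\
w_C&=(0,1+\sigma,0) &&\text{for } k=\mathrm y.
\end{align*}
The objective is $c(w)=-x_S$, and $p^1$ is its unique minimizer over $L$. Let $q_k^t\in Q_k$ be the point with $s=u^t$, $\sigma=F_k(u^t)$, and $\zeta=(1+\sigma)^2$.

We prove by induction that the following holds if the machine has not halted before time $t$:
\begin{quote}
$(*)_t$\quad The set $K_t$ contains $o,d,p^0,p^1$ and all $q_k^{t'}$ with $t'\ge t$. If $t\ge1$, it satisfies $z_j\le(1+u^t_j)x_j$ for all registers $j$.
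\end{quote}
This is clear for $t=0$. Assume $(*)_t$. We first determine the projections of $K_t$.

\medskip\noindent\emph{An estimate for convex combinations.}
Write $w\in K_t$ as a convex combination of the four points and one point from each polytope. Fix $k$. Let $\lambda$ be the weight of the point from $Q_k$, let $s,\sigma$ be its parameters, and let $\mu$ be the total weight of the other $n+1$ polytopes. For a register $j\ne k$, consider $z_j-(1+u_j^t)x_j$. This expression vanishes at the four points, equals $(s_j-u^t_j)/2$ on $Q_k$, and is at least $1-(1+\eta)^2\ge-3\eta$ on the other polytopes. For $t\ge1$ we conclude that
\[
\lambda s_j\le\lambda u^t_j+6\eta\mu .
\]
For $t=0$ this holds because $s\le u^0$. Lemma~\ref{lem:recurrence}(i) now gives
\begin{equation}\label{eq:mix}
\lambda\sigma\le F_k(\lambda s)\le\lambda F_k(u^t)+3\eta\mu .
\end{equation}

\medskip\noindent\emph{The registers.}
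For $k\le n$, inequality~\eqref{eq:mix} yields
\[
x_k=\lambda(1+\sigma)+\tfrac\mu2\le\lambda(1+u_k^{t+1})+\big(\tfrac12+3\eta\big)\mu\le1+u_k^{t+1}.
\]
In view of $o$ and $q^t_k$, the projection $\pi_kK_t$ is the diagonal of $[0,1+u_k^{t+1}]^2$. The McCormick inequalities of this box include $z_k\le(1+u_k^{t+1})x_k$.

\medskip\noindent\emph{The comparator.}
Put $A:=1+F_{\mathrm x}(u^t)$ and $B:=1+F_{\mathrm y}(u^t)$. The numbers $\kappa_A:=\frac43A-1$ and $\kappa_B:=\frac43B-1$ lie in $[\frac13,\frac25]$. The expression $x_C+\kappa_Ay_C$ equals $A$ at $d$ and $1+\sigma$ on $Q_{\mathrm x}$. It is at most $\frac35$ at the other three points and on the other polytopes. Since $\frac35+3\eta\le1$, inequality~\eqref{eq:mix} for $k=\mathrm x$ shows that it is at most $A$ on $K_t$. The same argument applies to $k=\mathrm y$, so $K_t$ satisfies
\begin{equation}\label{eq:edges}
x_C+\kappa_Ay_C\le A\qquad\text{and}\qquad y_C+\kappa_Bx_C\le B.
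\end{equation}
Hence $\pi_CK_t$ is the quadrilateral with vertices $(0,0)$, $(A,0)$, $(\frac34,\frac34)$, and $(0,B)$. These vertices are attained by $o$, $q^t_{\mathrm x}$, $d$, and $q^t_{\mathrm y}$.

The only corner of the bounding box outside this quadrilateral is $(A,B)$. The segment from the center to this corner lies on a line through the origin. If $A>B$, it leaves through the relative interior of the first edge in~\eqref{eq:edges}. If $A<B$, it leaves through the relative interior of the second. This determines $P_C$ uniquely.

\medskip\noindent\emph{The effect of the cuts.}
Consider the points $o,d,p^0,p^1$ and $q^{t'}_k$ with $t'\ge t+1$. Apart from the comparator block of $p^0$ and $p^1$, each of their blocks lies in the hull $H$ of the corresponding projection of $K_t$. Indeed, $\frac12\one$ is the midpoint of $0$ and $\one$. The block $\frac12(1,1,1+u_j^{t'})$ lies between $0$ and the point of $\Gamma$ above $(1+u_j^{t'},1+u_j^{t'})$, and $u_j^{t'}\le u_j^{t+1}$. All remaining blocks lie on $\Gamma$. So only the block $(\frac12,\frac14,\frac14)$ can be cut off.

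If the machine has not halted by time $t$, then $A<B$, and $P_C$ contains $(0,0)$ and $(1,\frac12)$. Thus $(\frac12,\frac14,\frac14)\in H(P_C)$, and $(*)_{t+1}$ holds. If the machine never halts, then $p^1$ is never removed, and the dual bound remains $-1$.

Suppose now that the machine halts at time $t$. Then $A>B$, and $P_C$ satisfies $x+\kappa_Ay\le A$. Apply Lemma~\ref{lem:triangle} at the point $(x_0,x_0/2)$ of this line, where $x_0=A/(1+\kappa_A/2)\le\frac9{10}$. At $(\frac12,\frac14,\frac14)$, the form~\eqref{eq:tangent} has the value
\[
\frac1{2x_0}-\frac1{2x_0^2}<0 .
\]
So $w^*=p^1$ is cut off. The cut must be an inequality in the comparator block, and it therefore removes $p^0$ as well.

On $L$ we have $x_S=y_S=z_S$, and this value is $0$ or $1$ only at $p^0$ and $p^1$. If $K_{t+1}$ is nonempty, then $x_S$ ranges over an interval $[\underline x,\overline x]\subset(0,1)$ on it. The next round adds a McCormick inequality that reduces to $x_S\le(\underline x+\overline x)x_S-\underline x\,\overline x$. It fails at both endpoints of the interval and hence throughout. Thus $K_{t+2}=\emptyset$.
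\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the possible limit bounds of repeated projection and convexification of bilinear terms. With boxes or other prescribed directions, the limit is algebraic and computable. With exact projections, it can be any left-c.e.\ real, although the underlying problem has twelve variables and is solvable in polynomial time. Hence there is no analogue of the fixed point linear program of~\cite{BCLL} for two-dimensional projections. Nor is there a stopping rule that always terminates and guarantees a dual bound close to the limit. For the four-ray approximation, it is undecidable whether the bound will ever improve.

These are worst-case results on constructed instances. They are compatible with the observation in~\cite{MSG} that a single round captures most of the benefit on benchmark problems. They do show that a solver which limits the number of rounds, or stops when the bound stalls, cannot replace this heuristic by an exact test.

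Two questions remain. First, refutation is decidable for one term by Remark~\ref{rem:one} and undecidable for three, and the case of two terms is open. Second, term cuts exclude inequalities that couple several products, such as those obtained by multiplying rows of the relaxation. Sufficiently many such inequalities restore convergence to the convex hull~\cite{KT}, and it would be useful to know how few of them suffice to make the limit computable.

\end{document}
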